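# Non-uniqueness for a mean field game of controls with noise and nearly constant best-response slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-dimensional mean field game of controls in which players have uniformly convex costs and interact through an aggregate $Q(t)$, the negative of their mean velocity. For a Hamiltonian $H(p,Q)$ and no noise, Graber and Matter proved that the equilibrium is unique if $H_{pQ}>-1$. We ask which ranges for $H_{pQ}$ inside $(-1,\infty)$ still guarantee uniqueness when each player is subject to an independent Brownian motion. Only those that force $H_{pQ}$ to be constant do. For every positive noise level and horizon, every $b>-1$, every $\varepsilon>0$ and every $N$, we construct smooth, time-independent data with $|H_{pQ}-b|\le\varepsilon$ and more than $N$ equilibria. We also show that, under this bound, the number of crossings of two distinct equilibria is at least of order $1/\varepsilon$ as $\varepsilon\to0$.

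*Keywords:* mean field games of controls, non-uniqueness, idiosyncratic noise.

**Contents.** 1. Introduction. 2. The Error Map in the Presence of Noise. 3. Examples and Counterexamples.

## 1. Introduction

Mean field games [LL07] model the Nash equilibria of a continuum of small players. In a mean field game of controls, the players interact through their actions. A standard example is Cournot competition, where each producer responds to aggregate production [CS17, GIN21, GS23].

Uniqueness on an arbitrary horizon is usually derived from Lasry-Lions monotonicity [CL18] or displacement monotonicity; see [MZ22, JM26] for both. Graber and Matter [GM24], building on [GMe23], proposed a different criterion for first-order games with a Hamiltonian $H(p,Q)$. It involves $H_{pQ}$, the slope of the optimal velocity as a function of the aggregate. On the line, with convex costs, they show that $H_{pQ}>-1$ makes the equilibrium constant in time and unique. They leave out noise to avoid technicalities, and suggest that the smallness assumptions in the second-order Cournot models of [GIN21, GS23] may be unnecessary.

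The same slope appears in the second-order theory, where $\sup|H_{pQ}|<1$ is a contraction condition. Kobeissi [Kob22] uses such a condition for existence and short-time uniqueness. Li, Liao, Liu and Mou [LLLM26] use it to solve the consistency equation at each fixed time. Multiple equilibria are known for non-monotone games [BF19], and have been observed numerically under the contraction condition when the terminal cost has two wells [AK20]. These works do not say whether a small slope gives uniqueness when all costs are convex.

We therefore ask how much of the criterion $H_{pQ}>-1$ survives idiosyncratic noise. We answer this on the line, for smooth uniformly convex costs. A constant slope $b>-1$ still gives uniqueness (Theorem 2.3). But if the slope may vary in an interval, however short, there can be any finite number of equilibria or more (Theorem 2.9). The same data have exactly one equilibrium when the noise is switched off. Our Lagrangians are not of Cournot form, so we do not decide the Cournot question. We do show that it cannot be decided from the range of the slope alone.

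The mechanism is precautionary. With noise, a player's marginal cost can be dominated by unlikely future states, and the dominant states change as time passes. A small push applied late in the game to some of these states can then make the mean velocity oscillate strongly early in the game. A second group of players transfers part of this oscillation back to late times, which closes a feedback loop of arbitrarily large gain.

We use the explicit solution for exponential costs and Gaussian shocks from the theory of precautionary saving [Mer71, Cab90]. In other equilibrium models, idiosyncratic risk is known to remove restrictions on aggregates [CD96] and to allow several stationary equilibria [Tod17]. Our stability estimate is the monotonicity argument of [HP95].

After describing the model, we prove the main results in Section 2. Section 3 compares them with the first-order theory and with displacement monotonicity.

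### 1.1. Description of the Model

Let $T>0$ and $\sigma\ge0$. Let $X_0$ have law $m_0$, and let $W$ be an independent Brownian motion. We use the completed filtration that they generate. Given a bounded measurable $Q:[0,T]\to\mathbb R$, a player chooses a square-integrable progressive process $v$ to minimize
$$\mathbb E\Big[\int_0^TL(v_t,Q(t))\,dt+g(X_T)\Big],\qquad X_t=X_0+\int_0^tv_s\,ds+\sigma W_t .$$
The Hamiltonian is $H(p,Q)=\sup_v(pv-L(v,Q))$, so $H_{pQ}=-L_{vQ}/L_{vv}$. Under Assumption 2.1 below, the cost is strongly convex. Its unique minimizer is characterized by
$$v_t=H_p(p_t,Q(t)),\qquad p_t=-\mathbb E[g'(X_T)\mid\mathcal F_t].\tag{1.1}$$

Following [GM24], the *error map* is $E[Q](t)=Q(t)+\mathbb Ev_t$, and $Q$ is an *equilibrium* if $E[Q]=0$ almost everywhere. This is the probabilistic form of the system
$$\begin{aligned}
&-\partial_tu-\tfrac{\sigma^2}2u_{xx}+H(-u_x,Q)=0, && u(\cdot,T)=g,\\
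&\partial_tm-\tfrac{\sigma^2}2m_{xx}+\big(mH_p(-u_x,Q)\big)_x=0, && m(\cdot,0)=m_0,\\
&Q(t)=-\textstyle\int H_p(-u_x,Q(t))\,m\,dx .
\end{aligned}$$

## 2. The Error Map in the Presence of Noise

### 2.1. When the slope is nearly constant

**Assumption 2.1.** The functions $H:\mathbb R^2\to\mathbb R$ and $g:\mathbb R\to\mathbb R$ are smooth, and:

- $H_{pp}$ and $g''$ are bounded above and below by positive constants;
- $H_{pQ}$ is bounded and $\inf H_{pQ}>-1$;
- $m_0$ has finite second moment.

For $\sigma=0$, such data have a unique equilibrium by [GM24, Theorem 2.13] with $d=1$. For any $\sigma$, every equilibrium has a continuous version, because $t\mapsto p_t$ is continuous in $L^2$ and $\inf H_{pQ}>-1$.

**Lemma 2.2.** *Let $P$ be a square-integrable martingale, let $a\ge0$ be bounded and progressive, and let $\zeta_t=\int_0^ta_sP_s\,ds$. If $c\ge0$ and $P_T\le0$ on $\{\zeta_T>c\}$, then almost surely $\zeta_t\le c$ for all $t$.*

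*Proof.* The process $Y=(\zeta-c)^+$ is absolutely continuous, $Y_0=0$, and $\sup_tY_t\in L^2$. Since $P^+$ is a square-integrable submartingale, integration by parts gives
$$0=\mathbb E[P_T^+Y_T]\ge\mathbb E\int_0^TP_t^+\dot Y_t\,dt=\mathbb E\int_0^T\mathbf 1_{\{\zeta_t>c\}}a_t(P_t^+)^2\,dt .$$
Hence $\dot Y\le\mathbf 1_{\{\zeta>c\}}aP^+=0$, and so $Y=0$. ∎

**Theorem 2.3.** *Suppose Assumption 2.1 holds and $|H_{pQ}-b|\le\varepsilon$, where $b>-1$ and $\varepsilon\ge0$. There is $C_b$, depending only on $b$, such that the difference $h$ of any two equilibria satisfies*
$$\Big|\int_s^th\Big|\le C_b\,\varepsilon\int_0^T|h|,\qquad 0\le s\le t\le T.\tag{2.1}$$
*In particular, there is at most one equilibrium if $\varepsilon=0$. If $h\ne0$ and $[0,T]$ is divided into $n$ intervals on each of which $h$ does not change sign, then $n\ge1/(C_b\varepsilon)$.*

*Proof.* Write $h=Q^1-Q^0$, $P=p^1-p^0$, $I=\int_0^Th$ and $\eta=\varepsilon\int_0^T|h|$. By (1.1) there is a bounded progressive $a\ge0$ with
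$$|v^1_t-v^0_t-a_tP_t-bh(t)|\le\varepsilon|h(t)| .$$
With $\zeta$ as in Lemma 2.2, this gives $|X_T^1-X_T^0-\zeta_T-bI|\le\eta$.

Since $g'$ is increasing, $P_T\le0$ when $\zeta_T>(-bI)^++\eta$, and $P_T\ge0$ when $-\zeta_T>(bI)^++\eta$. Applying Lemma 2.2 to $P$ and to $-P$, we see that $-\zeta_t$ stays within $\eta$ of the segment joining $0$ to $bI$. As $h=-\mathbb E(v^1-v^0)$, there is $\vartheta(t)\in[0,1]$ with
$$\Big|(1+b)\int_0^th-\vartheta(t)\,bI\Big|\le2\eta .$$
Taking $t=T$ gives $|I|\le2\eta/\min(1,1+b)$. Subtracting the estimates at $s$ and $t$ gives $(1+b)|\int_s^th|\le|bI|+4\eta$, which proves (2.1). The last claim follows by summing (2.1) over the $n$ intervals. ∎

Thus any counterexample must make the difference of two equilibria oscillate.

### 2.2. When the Lagrangian is exponential

In this subsection $\sigma=T=1$. We study control problems with no interaction, written as
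$$v_t=V(t,p_t),\qquad p\text{ is a martingale},\qquad p_1=-G(X_1),\qquad X_t=X_0+\int_0^tv_s\,ds+W_t .\tag{2.2}$$
Call a function on $\mathbb R$ *admissible* if it is smooth, has positive derivative, and equals the identity outside a compact set. Admissible functions form a convex set. Below, $G$ and $V(t,\cdot)$ are admissible, with bounds uniform in $t$. Then (2.2) is the optimality condition of a strongly convex problem, so it has a unique solution. We write $\|\cdot\|$ for the norm of $L^2(\mathbb P)$.

**Lemma 2.4.** *Let $G$ and all $V(t,\cdot)$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$, and let $(v,p)$ solve (2.2). Let $\tilde v$ be a control with state $\tilde X$ starting from $X_0$, and let $\tilde p$ be a square-integrable martingale. Define the residuals*
$$e_t=\tilde v_t-V(t,\tilde p_t),\qquad e_*=\tilde p_1+G(\tilde X_1),\qquad \mathbf e=\|e_*\|+\int_0^1\|e_t\|\,dt .$$
*Then $\|\tilde p_t-p_t\|\le5\Lambda^2\mathbf e$ and $\|\tilde v_t-v_t\|\le5\Lambda^3\mathbf e+\|e_t\|$ for every $t$.*

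*Proof.* Put $P=\tilde p-p$, $y=\|P_1\|=\sup_t\|P_t\|$ and $\xi=\tilde X_1-X_1$. Then $\|\xi\|\le\Lambda y+\mathbf e$. The martingale property and the monotonicity of $V$ give
$$\mathbb E[P_1\xi]=\mathbb E\int_0^1P_t(\tilde v_t-v_t)\,dt\ge-y\mathbf e .$$
Since $e_*-P_1=G(\tilde X_1)-G(X_1)$ and $0<G'\le\Lambda$,
$$\|e_*-P_1\|^2\le\Lambda\,\mathbb E[(e_*-P_1)\xi]\le\Lambda\mathbf e\,(\Lambda y+\mathbf e+y).$$
Hence $y^2\le4\Lambda^2(\mathbf ey+\mathbf e^2)$, so $y\le5\Lambda^2\mathbf e$. The bound on $\tilde v-v$ follows. ∎

We next build a family of nearly explicit problems. Its *parameters* are a number $\alpha\in\mathbb R$, a smooth $\tau:[0,1]\to(0,\infty)$ with $a:=-\dot\tau>0$, and a function $\beta\in C_c^\infty([0,1]\times\mathbb R)$. Set
$$\phi(y)=\int_0^ye^{\alpha x}dx,\qquad\Sigma(t)=\int_0^t\frac{ds}{\tau(s)^2},\qquad x_*=\frac\alpha2\int_0^1\frac{ds}{\tau(s)} .$$
For large $R$ and all $|y|\le R$, prescribe
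$$V^0(t,\phi(y))=a(t)y,\qquad\hat\beta(t,\phi(y))=\beta(t,y),\qquad G(-\tau(1)y)=-\phi(y).$$

Extend $\hat\beta$ by zero. Extend $G$ and $V^0(t,\cdot)$ to admissible functions with Lipschitz constants at most $e^{CR}$, by continuing each graph with slope $2$ or $1/2$ until it meets the diagonal and smoothing. For $V^0$, do this for the two extreme values of $a$ and take convex combinations. Then $V^0$ is smooth in $(t,p)$, equals $p$ outside a fixed compact set of values of $p$, and is independent of $t$ when $a$ is constant. The functions $V^\delta=V^0+\delta\hat\beta$ are admissible when $|\delta|$ is below a threshold independent of $R$.

With $U$ a standard normal variable, define for $t\le s$
$$\bar\beta(t,s)=\mathbb E\,\beta\Big(s,\sqrt{\Sigma(s)}\,U+\tfrac\alpha2\Sigma(s)-\alpha\Sigma(t)\Big),$$
and let $w$ solve
$$\dot w(t)=-\frac{a(t)}{\tau(t)}\Big(w(t)+\int_t^1\bar\beta(t,s)\,ds\Big)+\bar\beta(t,t),\qquad w(0)=0.\tag{2.3}$$
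Finally, put $\bar v=-\frac\alpha2a\Sigma$ and $r=a/\tau(0)$. Note that $r>0$ and $\int_0^1r<1$.

**Lemma 2.5.** *There is $C$, depending only on the parameters, with the following property. If $R\ge C$, $|\delta|\le1/C$ and $|z|\le1$, then the solution of (2.2) with data $V^\delta$, $G$ and $X_0=x_*+z$ satisfies, for every $t$,*
$$\big|\mathbb Ev_t-\bar v(t)+z\,r(t)-\delta\dot w(t)\big|\le C|\delta z|+e^{CR}\big(\delta^2+e^{-R^2/C}\big).\tag{2.4}$$

*Proof.* Let
$$y_t=-\frac z{\tau(0)}-\int_0^t\frac{dW_s}{\tau(s)}-\frac\alpha2\Sigma(t),\qquad Z_t=e^{\alpha y_t}.$$
Both $Z_t$ and $\phi(y_t)$ are martingales. Integrating $d(\tau y)=-ay\,dt-dW-\frac\alpha{2\tau}dt$ gives
$$X_0+\int_0^1a(t)y_t\,dt+W_1=-\tau(1)y_1 .\tag{2.5}$$

Let $\tilde{\mathbb P}$ have density $Z_1/Z_0$ with respect to $\mathbb P$. Define $k,\xi,\psi$ by
$$k_t=\tilde{\mathbb E}\Big[\int_t^1\beta(s,y_s)\,ds\,\Big|\,\mathcal F_t\Big],\qquad\psi=-\frac{\xi+k}\tau,\qquad\dot\xi=a\psi+\beta(t,y_t),\qquad\xi_0=0 .$$
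These processes are bounded by $C$. The process $K_t=k_t+\int_0^t\beta(s,y_s)ds$ is a $\tilde{\mathbb P}$-martingale. From $d(\tau\psi)=-a\psi\,dt-dK$ we get $d\psi=-dK/\tau$. So $\psi$ is a $\tilde{\mathbb P}$-martingale, and $Z\psi$ is a $\mathbb P$-martingale.

We apply Lemma 2.4 to
$$\tilde v=ay+\delta\dot\xi=a(y+\delta\psi)+\delta\beta(t,y),\qquad\tilde p=\phi(y)+\delta Z\psi .$$
By (2.5) and $k_1=0$, we have $\tilde X_1=-\tau(1)(y_1+\delta\psi_1)$. We may assume $|\delta\psi|\le1$, and Taylor's formula gives $|\tilde p-\phi(y+\delta\psi)|\le C\delta^2Z$.

On $\{|y_t|\le R-1\}$, the definitions of $V^\delta$ and $G$ now bound the residual $e_t$ (and $e_*$, when $t=1$) by $e^{CR}\delta^2$. The complementary event has probability at most $2e^{-R^2/C}$. On it, the residuals are at most $e^{CR}(1+|y_t|+Z_t)$, and the last factor has bounded fourth moment. After enlarging $C$, we obtain
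$$|\mathbb Ev_t-\mathbb E\tilde v_t|\le e^{CR}\big(\delta^2+e^{-R^2/C}\big).$$

It remains to compute $\mathbb E\tilde v=\bar v-zr+\delta\,\mathbb E\dot\xi$. We have
$$\mathbb Ek_t=\int_t^1\mathbb E\big[e^{\alpha(y_s-y_t)}\beta(s,y_s)\big]\,ds .$$
Under the density $e^{\alpha(y_s-y_t)}$, the Gaussian variable $y_s$ keeps its variance $\Sigma(s)$, and its mean increases by $\alpha(\Sigma(s)-\Sigma(t))$. So the integrand is $\bar\beta(t,s)+O(|z|)$. Likewise $\mathbb E\beta(t,y_t)=\bar\beta(t,t)+O(|z|)$. Thus $\mathbb E\xi$ solves (2.3) up to an error $O(|z|)$, and $\mathbb E\dot\xi=\dot w+O(|z|)$. ∎

Without noise, the velocity in a time-independent problem is constant. With noise, an average of mean velocities can approximate any continuous path. We will use this to make $Q$ serve as a clock.

**Lemma 2.6.** *Let $F\in C([0,1])$, $\mu\in(0,1)$ and $\eta>0$. There are $c\in\mathbb R$, $r_0\in(0,\mu]$ and time-independent admissible data $(V_k,G_k,x_k)$, $1\le k\le\ell$, such that the solutions $v^k$ of (2.2) starting from $x_k+z$ satisfy*
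$$\Big|c+\frac1\ell\sum_{k=1}^\ell\mathbb Ev^k_t+r_0z-F(t)\Big|\le\eta\qquad\text{for }t\in[0,1],\ |z|\le1 .$$

*Proof.* The functions $t\mapsto1/(s-t)$, $s\ge1/\mu$, span a dense subspace of $C([0,1])$. Indeed, expanding in powers of $1/s$ shows that a measure annihilating them has all moments zero.

For $\tau_k(t)=s_k-t$ and $\beta=0$, we have $\bar v_k(t)=-\frac{\alpha_k}2\big(\frac1{s_k-t}-\frac1{s_k}\big)$ and $r_k=1/s_k$. So we can choose $c$, $\alpha_k$ and $s_k\ge1/\mu$ with $|c+\frac1\ell\sum\bar v_k-F|\le\eta/2$. Apply Lemma 2.5 with $\delta=0$ and $R$ large. ∎

The next proposition is the source of non-uniqueness. It gives two populations whose combined response is much larger than the perturbation, at every time when the perturbation acts. Given two sets of parameters, labelled $A$ and $B$, call $t$ *active* if $\beta_A(t,\cdot)$ or $\beta_B(t,\cdot)$ is not identically zero.

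**Proposition 2.7.** *For every $n\ge10$ there are parameters $A$ and $B$, with $\beta_A,\beta_B\ge0$, such that $h=-\dot w_A-\dot w_B$ satisfies the following.*

1. *The active times form a nonempty open subset of $(1/4,1)$, and at each of them*
$$h(t)\ge n\max\big\{1,\ \sup\beta_A(t,\cdot),\ \sup\beta_B(t,\cdot)\big\}.$$
2. $|\int_0^1h|\le7n$.
3. $r_A,r_B\le1$ *on* $[1/4,1]$.

*Proof.* Let $f\in C_c^\infty(1/4,1/2)$, $0\le f\le1$, be a smoothed sawtooth with so many teeth that $\{f'>200n^2\}$ has measure greater than $1/10$. Choose a smooth $\gamma$ supported in this set, with $0\le\gamma\le100n$ and $\int\gamma=10n$. Choose $\omega\in C_c^\infty(1/2,1)$ with $0\le\omega\le3$ and $\int\omega=1$.

For $A$, take $\tau=e^{-\theta t}$ with $\theta>0$, take $\alpha>0$, and set
$$\beta_A(s,y)=\omega(s)\,\tilde f\big(\tfrac12\Sigma(s)-y/\alpha\big),$$
where $\tilde f$ is $f\circ\Sigma^{-1}$ extended by zero. As $\alpha\to\infty$ with $\theta$ fixed,
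$$\bar\beta_A(t,s)=\omega(s)\,\mathbb E\tilde f\big(\Sigma(t)-\sqrt{\Sigma(s)}\,U/\alpha\big)\longrightarrow\omega(s)f(t)$$
uniformly. Because of the supports of $f$ and $\omega$, the limit of (2.3) is $\dot w=-\theta(w+f)$. Its solution satisfies
$$\dot w(t)=-\int_0^t\theta e^{-\theta(t-s)}f'(s)\,ds ,$$
which tends to $-f'$ uniformly as $\theta\to\infty$. Choosing first $\theta$ and then $\alpha$ large, we get $|\dot w_A+f'|\le1/2$ on $[0,1]$ and $r_A=\theta e^{-\theta t}\le1$ on $[1/4,1]$.

For $B$, take $\tau=2-t$ and $\alpha=0$, so that $r_B=1/2$. Let $\beta_B(s,y)$ be $\gamma(s)$ times a smooth cutoff in $y$ with values in $[0,1]$. As the cutoff widens, $\bar\beta_B(t,s)\to\gamma(s)$ uniformly. The solution of the limiting equation satisfies $w+\int_t^1\gamma=5n(2-t)$, so $\dot w=\gamma-5n$. Choose the cutoff so that $|\dot w_B-\gamma+5n|\le1/2$.

We now have (3) and $|h-(f'-\gamma+5n)|\le1$. The latter gives (2). Where $\gamma\ne0$, we have $h\ge100n^2$, $\beta_B\le100n$ and $\beta_A=0$. Where $\omega\ne0$, we have $h\ge3n$, $\beta_A\le3$ and $\beta_B=0$. This proves (1). ∎

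### 2.3. Existence of Many Equilibria

All players in our game must have the same costs. We achieve this by placing the populations far apart. Call a smooth function $V(p,Q)$ an *admissible family* if each $V(\cdot,Q)$ is admissible, with a common compact set, and $\partial_QV=0$ for large $|Q|$.

**Lemma 2.8.** *Let $\sigma=T=1$. Consider finitely many admissible families $V_k$, admissible functions $G_k$, points $x_k$, and masses $\mu_k>0$ with sum one. Let $c\in\mathbb R$ and $\eta>0$. There are an admissible family $V$, an admissible $G$, and an $X_0$ with smooth compactly supported density, such that:*

1. *For each $p$, the function $V(p,\cdot)$ is constant or differs by a constant from some $V_k(p',\cdot)$.*
2. *For every measurable $Q$ and $|z|\le1$, let $v$ solve (2.2) with data $(V(\cdot,Q(t)),G,X_0+z)$, and let $v^k$ solve it with data $(V_k(\cdot,Q(t)),G_k,x_k+z)$. Then for every $t$,*
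$$\Big|\mathbb Ev_t-c-\sum_k\mu_k\mathbb Ev_t^k\Big|\le\eta .$$

*Proof.* Choose numbers $d_k$ at mutual distances at least $D$, with $\sum\mu_kd_k=c$. Set
$$V(p,Q)=p+\sum_k\big[V_k(p-d_k,Q)-(p-d_k)\big],\qquad G(x)=x+\sum_k\big[G_k(x+d_k)-(x+d_k)\big].$$
For large $D$, the terms of each sum have disjoint supports. Hence $V$ and $G$ are admissible, (1) holds, and the Lipschitz constants do not depend on $D$.

Let $\kappa$ be a random index with law $(\mu_k)$, and let $Y$ have a smooth density supported in $[-1,1]$, with $\kappa$, $Y$, $W$ independent. Put $X_0=x_\kappa-2d_\kappa+Y/D$. For large $D$, the value of $X_0$ determines $\kappa$.

Apply Lemma 2.4 to $\tilde v=v^\kappa+d_\kappa$ and $\tilde p=p^\kappa+d_\kappa$, for which $\tilde X_1=X_1^\kappa-d_\kappa+Y/D$. The residuals are bounded independently of $D$. Apart from an $O(1/D)$ term due to $Y$, they vanish unless $|p_t^\kappa|$ or $|X_1^\kappa|$ exceeds $D/2$. These two variables are bounded in $L^2$, uniformly in $Q$ and $z$, by Lemma 2.4 with the trial pair $(0,0)$. By Chebyshev's inequality, the residuals are $O(1/D)$ in $L^2$. So (2) holds for large $D$. ∎

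**Theorem 2.9.** *Let $\sigma,T,\varepsilon>0$, $b>-1$ and $N\in\mathbb N$. There are data $H(p,Q)$, $g$, $m_0$ satisfying Assumption 2.1, with $m_0$ having a smooth compactly supported density and*
$$|H_{pQ}-b|\le\varepsilon\quad\text{on }\mathbb R^2,$$
*for which the game has at least $N+1$ equilibria.*

*Proof.* We may assume $N\ge1$ and $\varepsilon<1+b$. We may also assume $\sigma=T=1$. Indeed, with $\lambda=\sigma/\sqrt T$, the data
$$L(v/\lambda,Q/\lambda),\qquad Tg\big(x/(\lambda T)\big),\qquad\lambda TX_0\tag{2.6}$$
give a rescaled copy of the game with noise $\sigma$ and horizon $T$, and the range of $H_{pQ}$ is unchanged.

*Step 1: the two populations.* Fix $\mu\in(0,1/4]$, and then $n\ge10$, so that
$$\frac{|b|\mu}{1+b}\le\frac1{1000N},\qquad\frac{3(1+b)}{\mu n}\le\varepsilon .\tag{2.7}$$
Take $A$, $B$ and $h$ from Proposition 2.7. Put $\rho=1+r_A+r_B$, so that $\int_0^1\rho\le3$ and $\rho\le3$ on $[1/4,1]$.

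For small $\delta>0$, let $R=|\log\delta|^{2/3}$. Apply Lemma 2.5 to $V_A^{i\delta}$ and $V_B^{i\delta}$, where $i\in\{0,\dots,N\}$ and $|z|\le n\delta/100$. The right side of (2.4) is $o(\delta)$ as $\delta\to0$. Fix $\delta\le1/n$ so small that this error is at most $\delta/8$, and that $\nu:=\mu\delta/(1+b)$ satisfies
$$\nu\big((N+1)\|h\|_\infty+2+n\|\rho\|_\infty\big)\le1 .\tag{2.8}$$

*Step 2: replacing time by $Q$.* Divide $[0,1]$ into equal intervals $I_1,\dots,I_J$ with left endpoints $t_j$. Take $J$ so large that:

- some $t_j$ is active;
- $N|h(t)-h(t_j)|\le1$ on each $I_j$;
- for $k\in\{A,B\}$ and each $i$, replacing $V_k^{i\delta}(t,\cdot)$ by $V_k^{i\delta}(t_j,\cdot)$ on each $I_j$ changes $\mathbb Ev_t$ by at most $\delta/16$.

The last condition is possible by Lemma 2.4.

For large $M$, set $q_j=M(j-\frac{J+1}2)$ and $\Delta_j=\nu h(t_j)$. Let $\chi:\mathbb R\to[0,N]$ be smooth, with $0\le\chi'\le3$ and $\chi=i$ on $[i-\frac14,i+\frac14]$ for $i=0,\dots,N$. Let $\pi_1,\dots,\pi_J$ be a smooth partition of unity on $\mathbb R$ with $\pi_j=1$ on $[q_j-1,q_j+1]$, whose derivatives have compact support and size $O(1/M)$. For $k\in\{A,B\}$, define the admissible family
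$$V_k(p,Q)=\sum_{j=1}^J\pi_j(Q)\Big[V_k^0(t_j,p)+\delta\,\chi\Big(\frac{Q-q_j}{\Delta_j}\Big)\hat\beta_k(t_j,p)\Big].$$
The second term in the bracket is omitted when $t_j$ is not active.

On $[q_j-1,q_j+1]$, Proposition 2.7(1) and (2.7) give $|\partial_QV_k|\le3\delta/(\nu n)\le\varepsilon$. Outside these intervals, each bracket is locally constant in $Q$ by (2.8), and differs from $p$ by an amount bounded independently of $M$. So $\partial_QV_k=O(1/M)$ there. Fix $M$ so that $|\partial_QV_k|\le\varepsilon$ everywhere.

Define the intervals
$$S_{ij}=\begin{cases}q_j+\Delta_j\,[i-\frac14,\,i+\frac14]&\text{if }t_j\text{ is active},\\ [q_j-1,\,q_j+1]&\text{otherwise.}\end{cases}$$
By (2.8), $S_{ij}\subset[q_j-1,q_j+1]$. Hence
$$V_k(\cdot,Q)=V_k^{i\delta}(t_j,\cdot)\qquad\text{for }Q\in S_{ij}.\tag{2.9}$$

*Step 3: the clock and the game.* Let $\mathcal N$ be a small neighborhood of the points $t_j$, to be fixed at the end of this step. Let $q$ be continuous, with $|q|\le MJ$ and $q=q_j$ on $I_j\setminus\mathcal N$. Apply Lemma 2.6 with $\eta=\mu\delta/4$ and
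$$F=-\frac{(1+b)q+\mu(\bar v_A+\bar v_B)}{1-2\mu}.$$
Then apply Lemma 2.8 with the same $\eta$ and the constant $(1-2\mu)c$. Give mass $\mu$ to each of $A$ and $B$, started from their points $x_*$. Give mass $(1-2\mu)/\ell$ to each population from Lemma 2.6. This produces $V$, $G$ and $X_0$. Set
$$H(p,Q)=bpQ+\int_0^pV(p',Q)\,dp',\qquad g(x)=\int_0^xG .$$
Lemma 2.8(1) gives $|H_{pQ}-b|\le\varepsilon$, and Assumption 2.1 holds.

By (1.1), the optimal control against $Q$ is $bQ+v$, where $(v,p)$ solves (2.2) with data $(V(\cdot,Q(t)),G,X_0+z)$ and $z=b\int_0^1Q$. If $|z|\le1$, the two lemmas give
$$\Big|\mathbb Ev_t+(1+b)q(t)+(1-2\mu)r_0z-\mu\sum_{k=A,B}\big(\mathbb Ev^k_t-\bar v_k(t)\big)\Big|\le\frac{\mu\delta}2 .\tag{2.10}$$
Define $\Psi[Q](t)$ to be the solution $y$ of
$$(1+b)y+\mathbb EV(p_t,y)=0 .$$
It exists and is unique because $|\partial_QV|\le\varepsilon<1+b$. Fixed points of $\Psi$ are equilibria.

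The mean velocities $\mathbb Ev^A_t$ and $\mathbb Ev^B_t$ are bounded by constants determined in Steps 1 and 2. So is $\sup|V(p,y)-V(p,y')|$, by Lemma 2.8(1), since the populations from Lemma 2.6 do not depend on $Q$. Therefore (2.10) gives
$$|\Psi[Q]|\le M'\qquad\text{whenever }|z|\le1,$$
with a constant $M'\ge MJ+1$ that *does not depend on* $\mathcal N$.

Now fix $\mathcal N$ so small that:

- $|\mathcal N|<1/J$ and $2M'|\mathcal N|\le\nu$;
- for fixed $z$, changing $Q$ on $\mathcal N$ changes each of $\mathbb Ev^A_t$ and $\mathbb Ev^B_t$ by at most $\delta/16$ for $t\notin\mathcal N$.

The second condition follows from Lemma 2.4, with constants that involve only $A$ and $B$.

*Step 4: invariant sets.* For $i=0,\dots,N$, let $\mathcal C_i$ be the set of $Q\in L^1(0,1)$ such that
$$|Q|\le M',\qquad Q(t)\in S_{ij}\ \text{ for every }j\text{ and a.e. }t\in I_j\setminus\mathcal N,\qquad\Big|\int_0^1Q\Big|\le10Nn\nu .$$
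These sets are closed and convex. They are pairwise disjoint because some $t_j$ is active. Let $\bar Q_i$ equal $q_j+i\Delta_j$ on $I_j$. Since $\sum q_j=0$, Proposition 2.7(2) gives $|\int\bar Q_i|\le(7Nn+1)\nu$. Thus $\bar Q_i\in\mathcal C_i$.

Let $Q\in\mathcal C_i$. Then $|z|\le n\delta/100$ by (2.7). Combining (2.9) with the three errors $\delta/8$, $\delta/16$ and $\delta/16$ fixed above, we get
$$\big|\mathbb Ev_t^k-\bar v_k(t)+zr_k(t)-i\delta\dot w_k(t)\big|\le\delta/4\qquad\text{for }k\in\{A,B\}\text{ and a.e. }t\notin\mathcal N .$$
Insert this in (2.10) and use $N|h(t)-h(t_j)|\le1$. For a.e. $t\in I_j\setminus\mathcal N$, the number $y=-\mathbb Ev_t/(1+b)$ then satisfies
$$|y-\bar Q_i(t)|\le\nu\Big(2+\frac{n\rho(t)}{100}\Big).\tag{2.11}$$

If $t_j$ is active, then $I_j\subset[1/4,1]$, and the right side is at most $\nu(2+3n/100)\le\nu n/4\le\Delta_j/4$. If $t_j$ is not active, then $|y-q_j|\le1$ by (2.8). In both cases $y\in S_{ij}$. By (2.9) and Lemma 2.8(1), $V(\cdot,y)=V(\cdot,Q(t))$. It follows that $\Psi[Q](t)=y\in S_{ij}$.

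On $\mathcal N$ we have $|\Psi[Q]-\bar Q_i|\le2M'$. Integrating this bound and (2.11) gives
$$\Big|\int_0^1\Psi[Q]\Big|\le(7Nn+1)\nu+\Big(2+\frac{3n}{100}\Big)\nu+\nu\le10Nn\nu .$$
So $\Psi$ maps $\mathcal C_i$ into itself.

*Step 5: fixed points.* By Lemma 2.4, $p_t\in L^2(\mathbb P)$ is a Lipschitz function of $Q\in L^1$, uniformly in $t$. Hence $\Psi$ is continuous on $\mathcal C_i$, and $\|p_1\|$ is bounded there. Since $V_{pp}$ is bounded and $p$ is a martingale, Taylor's formula gives, for $s<t$,
$$(1+b-\varepsilon)\,\big|\Psi[Q](t)-\Psi[Q](s)\big|\le\sup_y\big|\mathbb EV(p_t,y)-\mathbb EV(p_s,y)\big|\le C\big(\mathbb Ep_t^2-\mathbb Ep_s^2\big).$$
Thus $\Psi(\mathcal C_i)$ is bounded in $BV$, and so is relatively compact in $L^1$. Schauder's theorem gives an equilibrium in each of the $N+1$ disjoint sets $\mathcal C_i$. ∎

**Corollary 2.10.** *Let $\sigma,T>0$ and $\mathcal S\subset(-1,\infty)$. The following are equivalent.*

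1. *Every game that satisfies Assumption 2.1 and has $H_{pQ}(\mathbb R^2)\subset\mathcal S$ has at most one equilibrium.*
2. *$\mathcal S$ has empty interior.*

*Proof.* The range of $H_{pQ}$ is an interval. If $\mathcal S$ has empty interior, $H_{pQ}$ is therefore constant, and Theorem 2.3 applies. Otherwise $\mathcal S$ contains some $[b-\varepsilon,b+\varepsilon]$ with $\varepsilon>0$, and Theorem 2.9 applies. ∎

## 3. Examples and Counterexamples

We close by comparing the noisy game with the first-order one.

**Example 3.1.** The identity $H_{pQ}\equiv b$ holds exactly when $L(v,Q)=\ell(-v+bQ)$ for some function $\ell$, up to a function of $Q$ that does not affect the players. This is the family of [GM24, Example 3.1]. By Corollary 2.10, it is the only family within Assumption 2.1 for which the range of the slope alone guarantees uniqueness with noise.

**Example 3.2.** Without noise, every equilibrium is constant in time [GM24, Lemma 2.3]. Now let $\sigma>0$, and let $Q_*$ be any continuous function on $[0,T]$. After the scaling (2.6), apply Lemma 2.6 with $F=-Q_*$ and $z=0$, and then Lemma 2.8. This gives data satisfying Assumption 2.1, with $H$ independent of $Q$, whose unique equilibrium is uniformly as close to $Q_*$ as we wish.

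**Example 3.3.** If $T=\sigma^2$, the scaling (2.6) leaves $L$ unchanged. So a single Lagrangian from Theorem 2.9 has at least $N+1$ equilibria at every noise level $\sigma>0$, for suitable $T$, $g$ and $m_0$ depending on $\sigma$. At $\sigma=0$, it has exactly one equilibrium for every $T$ and all $g$, $m_0$ allowed by Assumption 2.1.

**Remark 3.4.** The information missing from the slope is how much the convexity of $L$ varies. Suppose $|H_{pQ}|\le\varepsilon$, and put $\Gamma=\sup L_{vv}/\inf L_{vv}$. For two equilibria, write $\Delta p=l\,\Delta v+l'\Delta Q$, where $l$ is an average of $L_{vv}$ and $|l'|\le\varepsilon l$. Since $\Delta Q=-\mathbb E\Delta v$, the standard displacement monotonicity computation and the Cauchy-Schwarz inequality give
$$0\ge\mathbb E[\Delta p_T\Delta X_T]=\mathbb E\int_0^T\Delta p\,\Delta v\,dt\ge\big(1-\varepsilon\sqrt\Gamma\big)\,\mathbb E\int_0^Tl\,|\Delta v|^2dt .$$
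So uniqueness holds when $\varepsilon^2\Gamma<1$, and the examples of Theorem 2.9 with $b=0$ must have $\Gamma\ge\varepsilon^{-2}$. We have not tried to minimize $\Gamma$, or the number of crossings.

**Example 3.5.** We quoted [GM24, Theorem 2.13] only for $d=1$. It is stated in every dimension, but needs a further hypothesis when $d\ge2$. Take $d=2$, $\sigma=0$, $T=1$, $m_0=\delta_0$, $H=\frac12p\cdot\mathsf Ap+p\cdot\mathsf CQ$ and $g=\frac12x\cdot\mathsf Bx$, where
$$\mathsf A=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad\mathsf B=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad I+\mathsf C=\begin{pmatrix}1&3\\3&10\end{pmatrix}.$$
All three matrices are positive definite. The optimal velocity against a constant $Q$ solves $(I+\mathsf{AB})v=\mathsf CQ$. So $Q$ is an equilibrium exactly when $(I+\mathsf C+\mathsf{AB})Q=0$, and this holds for every multiple of $(1,0)$. In one dimension no such example exists, and the multiplicity in Theorem 2.9 is caused by the noise.
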